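\documentclass{article}
\usepackage[top=2cm, bottom=2cm, left=3cm, right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\overset{d}{=}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{re}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\title{Codifference as the only additive alternative to covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

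\begin{document}
\maketitle

\begin{abstract}
The codifference replaces the covariance when second moments are missing, and it has recently been proposed for all distributions with a positive characteristic function. We show that on this domain there is essentially no other choice. A dependence measure which adds over independent pairs, vanishes for independent variables, and is largest at $X=Y$ among identically distributed variables must be an average of classical codifferences over a bounded range of frequencies. No continuity or measurability is assumed. When variances are finite, the covariance enters as the zero frequency. A simple rule for mixtures reduces the average to a single frequency. The proof rests on a classification of all non-negative additive functionals, valid in any dimension and also for skewed distributions. We further characterise the symmetric and the two-parameter codifference, and prove that without moment assumptions no non-zero additive dependence measure obeys a Cauchy--Schwarz inequality of any form.
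\end{abstract}

\section{Introduction to additive dependence measures}

Much of the usefulness of the covariance comes from one rule: it adds when independent contributions are summed. This lets us subtract measurement noise, combine independent sources and calculate the memory of a linear process term by term. Rank correlations and mutual information need no moments, but they do not obey this rule.

The codifference obeys it and needs no moments either. It arose in the theory of stable distributions \cite{taqqu}, plays a central part in the ergodic theory of infinitely divisible processes \cite{rosinski}, and has become a tool of data analysis \cite{wylomanska,smm}. \'Sl\k{e}zak \cite{slezak} detached it from particular models. He proposed the distributions with positive characteristic function as its natural domain, built its variants from a dispersion measure called the lcf, and listed the properties which they share with the covariance. He also remarked on how few practical alternatives to the covariance are known. This raises the question whether the codifference is one convenient construction among many, or whether its properties force it.

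We prove that they do. Suppose that a real number $C(X,Y)$ is assigned to each joint distribution in this domain, that $C$ is additive and vanishes under independence, and that $C(X,Y)\le C(X,X)$ whenever $X\deq Y$. For a stationary process the last condition says that the memory is largest at lag zero. Then
\begin{equation}
C(X,Y)=\int\frac{1}{\theta^2}\ln\frac{\E[\e^{\I\theta(X-Y)}]}{\E[\e^{\I\theta X}]\,\E[\e^{\I\theta Y}]}\,\rho(\dd\theta)
\end{equation}
for a unique positive measure $\rho$ with bounded support (Theorem \ref{thm:dep}). This follows from a description of all additive measures of dispersion (Theorem \ref{thm:disp}). If we only ask for some upper bound in terms of the marginals, we obtain exactly the averages of two-parameter codifferences, and a two-sided bound is impossible (Theorem \ref{thm:marg}). In particular, one of the inequalities stated in \cite{slezak} fails and cannot be repaired.

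Additive functionals of distributions have a literature of their own. Khinchin used $-\int_0^a\ln|\varphi(t)|\dd t$ in his factorisation theorem \cite{lukacs}. By a theorem of Hal\'asz, there is no non-zero weakly continuous additive functional on the class of all distributions \cite{ruzsa,mattner99}. Mattner showed that under moment assumptions the continuous ones are linear combinations of cumulants \cite{mattner99,mattner04}. Mu, Pomatto, Strack and Tamuz \cite{mpst} replaced continuity by monotonicity in the stochastic order and obtained, for bounded and light-tailed variables, averages of the normalised cumulant generating function at real arguments. Their theorem is the closest in form to ours. Under a finite $p$th moment, $p\ge1$, only the mean survives \cite{fmt}. For centred variables, monotonicity in the convex order leaves only the variance, and nothing if $p<2$ \cite{whitmeyer}. In several dimensions, Virta characterised the covariance matrix by additivity, affine equivariance and a continuity condition \cite{virta}.

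These characterisations leave no room for an additive measure of dispersion when the variance is infinite. The lcf escapes them because its domain excludes characteristic functions with zeros. To our knowledge, the additive measures on this domain have not been classified before.

\section{Characterisation of the codifference}

In this section we fix the domain, establish the general structure of additive functionals, and apply it first to dispersion and then to dependence. We write $\widehat\sigma(t)=\int\e^{\I\langle t,x\rangle}\sigma(\dd x)$, denote the characteristic function of $X$ by $\varphi_X$, and put $B_R=\{t\colon|t|\le R\}$. The sign $\lesssim$ means inequality up to a constant factor.

\begin{dfn}[Domains]
Let $\D$ be the class of random vectors with $\varphi_X>0$ everywhere, and let $\mathcal Z\supset\D$ be the class of those for which $\varphi_X$ has no zeros. A \emph{weight} is one of the functions
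\begin{equation}
w_p(x)=(1+|x|)^p,\quad 0\le p\le2,\qquad w_{\log}(x)=1+\ln(1+|x|).
\end{equation}
We fix a weight $w$ and denote by $\K$ the class of all $X$ with $\E[w(X)]<\infty$ which belong to $\D$ (the \emph{symmetric case}) or to $\mathcal Z$ (the \emph{general case}).
\end{dfn}

The basic example is $w=1$, $\K=\D$, but the results hold in both cases and, unless stated otherwise, for every weight. Each weight satisfies $w(x+y)\le w(x)w(y)$ and $1=w(0)\le w\le w_2$. The class $\K$ is closed under linear maps and independent sums. For $X\in\K$ we write $\varphi_X=\e^{-\psi_X}$, where the \emph{exponent} $\psi_X$ is continuous and $\psi_X(0)=0$.

\begin{dfn}[Additive measures]
A real-valued function $\Phi$ of the distribution of a $d$-dimensional $X\in\K$ is \emph{additive} if $\Phi(X+X')=\Phi(X)+\Phi(X')$ for independent $X,X'\in\K$.
\begin{itemize}
\item[a)] A \emph{dispersion measure} is a non-negative additive functional.
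\item[b)] A \emph{dependence measure} is an additive functional $C(X,Y)$ of two-dimensional vectors $[X,Y]\in\K$ which vanishes when $X$ and $Y$ are independent.
\end{itemize}
\end{dfn}

The examples studied in \cite{slezak} are the lcf and the classical and symmetric codifferences,
\begin{gather}
l^\theta(X)\coloneqq-\frac{2}{\theta^2}\ln|\varphi_X(\theta)|,\\
c_\pm^\theta(X,Y)\coloneqq\pm\frac{l^\theta(X)+l^\theta(Y)-l^\theta(X\mp Y)}{2},\qquad
s^\theta(X,Y)\coloneqq\frac{l^\theta(X+Y)-l^\theta(X-Y)}{4}.
\end{gather}
The modulus matters only in the general case. For finite variances we put $l^0\coloneqq\var$, so that $c_\pm^0=s^0=\cov$.

\subsection{Additive functionals}

Since we assume no continuity, we first need a substitute for it. We measure the size of $X\in\K$ by
\begin{equation}
\Delta(X)\coloneqq\E\big[\min\{|X|,1\}+w(X)-1\big]
\end{equation}
and call $\Phi$ \emph{bounded near zero} if there is $\eta>0$ such that $|\Phi(X)|\le1$ whenever $\Delta(X)\le\eta$. The next argument, which accumulates many small variables, is a familiar one; compare \cite{fmt,whitmeyer}.

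\begin{prp}[Sums of small variables]\label{prp:small}\
\begin{itemize}
\item[a)] If $X_j\in\K$ are independent and $\sum_j\Delta(X_j)<\infty$, then $S=\sum_jX_j$ converges almost surely and $S\in\K$.
\item[b)] Every dispersion measure is bounded near zero.
\end{itemize}
\end{prp}
\begin{proof}
The series $\sum_j\min\{|X_j|,1\}$ has finite mean, so $S$ converges absolutely. As $|1-\varphi_{X_j}(t)|\le(2+|t|)\Delta(X_j)$, the product $\varphi_S=\prod_j\varphi_{X_j}$ has no zeros, and it is positive in the symmetric case. Fatou's lemma gives $\E[w(S)]\le\prod_j(1+\Delta(X_j))<\infty$.

If b) failed, we could choose independent $X_j$ with $\Delta(X_j)\le2^{-j}$ and $\Phi(X_j)>1$. Then $\Phi(S)=\sum_{j\le n}\Phi(X_j)+\Phi(\sum_{j>n}X_j)\ge n$ for every $n$, which is impossible.
\end{proof}

Fix a smooth characteristic function $k\ge0$ supported in $B_1$, for instance the normalised self-convolution of an even, non-negative bump function. The corresponding variable $W$ has an even Schwartz density. The characteristic function of $W/R$ is $k_R\coloneqq k(\cdot/R)$, which is supported in $B_R$. Mixtures with $W/R$ show that high frequencies are invisible.

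\begin{prp}[Bounded range of frequencies]\label{prp:local}
Let $\Phi$ be additive and bounded near zero. There is $R>0$ such that $\Phi(X)=\Phi(Y)$ whenever $X,Y\in\K$ and $\varphi_X=\varphi_Y$ on $B_R$.
\end{prp}
\begin{proof}
Choose $R$ with $\Delta(W/R)\le\eta/2$, and let $\varphi_X=\varphi_Y$ on $B_R$. Adding an independent copy of $-Y$ to both variables does not change $\Phi(X)-\Phi(Y)$, so we may assume that both characteristic functions are positive on $B_R$. Define mixtures $X',Y'$ by
\begin{equation}
\varphi_{X'}=(1-\eps)k_R+\eps\varphi_X,\qquad\varphi_{Y'}=(1-\eps)k_R+\eps\varphi_Y.
\end{equation}
These functions are positive on $B_R$ and equal $\eps\varphi_X$, $\eps\varphi_Y$ outside it, so $X',Y'\in\K$. For small $\eps>0$ we have $\Delta(X'),\Delta(Y')\le\eta$. Since $k_R\varphi_X=k_R\varphi_Y$, we also have $\varphi_X\varphi_{Y'}=\varphi_Y\varphi_{X'}$. Hence
\begin{equation}
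|\Phi(X)-\Phi(Y)|=|\Phi(X')-\Phi(Y')|\le2.
\end{equation}
The same bound applies to sums of $n$ independent copies of $X$ and of $Y$. Thus $|\Phi(X)-\Phi(Y)|\le2/n$ for all $n$.
\end{proof}

Let $\A$ be the real normed algebra of functions $f=\widehat\sigma$, where $\sigma$ is a real signed measure with
\begin{equation}
\|f\|\coloneqq\int w\,\dd|\sigma|<\infty.
\end{equation}
In the symmetric case we require $\sigma$ to be symmetric. We call $f$ \emph{regular} if it is smooth and $f(-t)=\overline{f(t)}$; in the symmetric case we also require $f$ to be real. A \emph{test function} is a regular function with compact support. Put $r\coloneqq d+3$. By integration by parts, test functions supported in a fixed ball satisfy
\begin{equation}\label{eq:decay}
f=\widehat u,\qquad|u(x)|\lesssim\|f\|_{C^r}(1+|x|)^{-r},\qquad\|f\|\lesssim\|f\|_{C^r},
\end{equation}
with $u$ real. In particular they belong to $\A$.

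\begin{prp}[Linearisation]\label{prp:lin}
Let $\Phi$ and $R$ be as in Prop.~\ref{prp:local}. There is a bounded linear functional $T\colon\A\to\R$ such that $T(1)=0$, the value $T(f)$ depends only on the restriction of $f$ to $B_R$, and
\begin{equation}
\Phi(X)=T(\psi_X),\qquad X\in\K.
\end{equation}
\end{prp}
Here and below we apply $T$ to any function which agrees on $B_R$ with an element of $\A$. Regular functions do, and so does every exponent $\psi_X$, by the Wiener--L\'evy argument in Appendix \ref{app:wl}.
\begin{proof}
For a positive $\sigma$ with $\widehat\sigma\in\A$, let $P_\sigma$ be the compound Poisson variable with exponent $\widehat\sigma(0)-\widehat\sigma$. Submultiplicativity of $w$ gives $\Delta(P_\sigma)\le\|\widehat\sigma\|+\e^{\|\widehat\sigma\|}-1$. So $P_\sigma\in\K$, and $\sigma\mapsto\Phi(P_\sigma)$ is additive and bounded for small $\|\widehat\sigma\|$. For signed $\sigma=\sigma^+-\sigma^-$ put
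\begin{equation}
T(\widehat\sigma)\coloneqq\Phi(P_{\sigma^-})-\Phi(P_{\sigma^+}).
\end{equation}
This map is additive and bounded on a ball of $\A$, hence continuous and linear. Clearly $T(1)=-\Phi(0)=0$.

Suppose that $\psi_X=\widehat\sigma$ on $B_R$. Then $\widehat\sigma(0)=0$, so the independent sum $X+P_{\sigma^+}$ and the variable $P_{\sigma^-}$ have the same exponent on $B_R$. Prop.~\ref{prp:local} gives $\Phi(X)=T(\widehat\sigma)$. The case $X=0$ shows that $T$ annihilates the functions which vanish on $B_R$.
\end{proof}

We want to show that $T$ is a positive measure. The difficulty is that we know its sign only on exponents, and a non-negative bump function is not an exponent. The next construction puts an arbitrarily high bump into an exponent, with a lower order error and no change at the remaining frequencies.

\begin{prp}[Variables with a prescribed bump]\label{prp:bump}
Let $\Omega\subset\R^d\setminus\{0\}$ be open and symmetric, and let $f$ be a test function supported in $\Omega$ with $\re f\ge0$. There are $X_0,X_1,\ldots\in\K$ and test functions $h_n$ supported in $\Omega$ such that
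\begin{equation}
\psi_{X_n}=\psi_{X_0}+nf+h_n,\qquad\|h_n\|\lesssim\sqrt n,\qquad n\ge1.
\end{equation}
\end{prp}
\begin{proof}
Choose a smooth even $v\colon\R^d\to[0,1]$ which vanishes on the support of $f$ and equals 1 outside a compact set $E\subset\Omega$. Put
\begin{equation}
N=2r^2,\qquad q=v^N,\qquad\eps=n^{-r},\qquad q_n=\eps+(1-\eps)q,\qquad h_n=-\ln q_n.
\end{equation}
For $1\le|\alpha|\le r$ we have $|\partial^\alpha q|\lesssim v^{N-|\alpha|}=q^{1-|\alpha|/N}$. Since $q_n\ge\max\{q,\eps\}$, it follows that $|\partial^\alpha q_n|/q_n\lesssim\eps^{-|\alpha|/N}$. A derivative of $h_n$ of order $1\le j\le r$ is a linear combination of products of such ratios, of total order $j$. It is therefore $\lesssim\eps^{-r/N}=\sqrt n$. Also $0\le h_n\le r\ln n$, and $h_n$ vanishes outside $E$. So $\|h_n\|\lesssim\sqrt n$ by \eqref{eq:decay}.

Since $q_n=\eps$ on the support of $f$,
\begin{equation}
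g_n\coloneqq\e^{-nf-h_n}=q_n+\eps(\e^{-nf}-1).
\end{equation}
The assumption $\re f\ge0$ gives $\|\e^{-nf}\|_{C^r}\lesssim n^r$. Thus $g_n-1$ are test functions supported in $E$ and bounded in $C^r$. By \eqref{eq:decay}, $g_n=1+\widehat u_n$ with real $u_n$ and $|u_n(x)|\lesssim(1+|x|)^{-r}$, uniformly in $n$.

Take $a>0$ with $B_a\cap E=\emptyset$, and let $b$ be the convolution of $(1+|x|)^{-r}$ with the density of $W/a$. Then $b$ is even, $\widehat b=0$ on $E$, and $b(x)(1+|x|)^r$ lies between two positive constants. After multiplying $b$ by a constant we have $b\ge|u_n|$ for all $n$. Let $X_0$ be compound Poisson with jump measure $b(x)\dd x$ of total mass $\lambda$. Then $\varphi_{X_0}=\e^{-\lambda}$ on $E$, so $\varphi_{X_0}g_n=\varphi_{X_0}+\e^{-\lambda}\widehat u_n$. This is the Fourier transform of the positive measure
\begin{equation}
\e^{-\lambda}\Big(\delta_0+(b+u_n)+\sum_{j\ge2}\frac{b^{*j}}{j!}\Big),
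\end{equation}
which has mass $g_n(0)=1$ and integrates $w$. We take it as the distribution of $X_n$. Its characteristic function has no zeros and is positive when $f$ is real, so $X_n\in\K$.
\end{proof}

\begin{prp}[Positivity]\label{prp:pos}
Let $\Phi$ be additive and bounded near zero, and let $\Omega$ be as above. Suppose that $\Phi$ is bounded below on every family of variables whose characteristic functions coincide outside $\Omega$. Then there is a symmetric positive Radon measure $m$ on $\Omega$, carried by $B_R$, such that
\begin{equation}\label{eq:Tm}
T(f)=\int\re f\,\dd m
\end{equation}
for every regular $f$ whose support is contained in $\Omega$.
\end{prp}
\begin{proof}
For $f$ as in Prop.~\ref{prp:bump}, the sequence $\Phi(X_n)=\Phi(X_0)+nT(f)+\mathcal O(\sqrt n)$ is bounded below. Hence $T(f)\ge0$. Applying this to $\pm f$ with $f$ purely imaginary shows that $T(f)=T(\re f)$ for all test functions supported in $\Omega$. The value of $T$ on the even part of a real $g\in C_c^\infty(\Omega)$ defines a positive distribution, and hence a Radon measure $m$. It is symmetric, and it is carried by $B_R$ by Prop.~\ref{prp:lin}. This proves \eqref{eq:Tm} for test functions. For regular $f$ multiply by a cutoff equal to 1 on $B_R$.
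\end{proof}

\subsection{Measures of dispersion}

\begin{dfn}[Admissible averages]
A finite positive measure $\rho$ on $[0,\infty)$ with bounded support is \emph{admissible} if
\begin{equation}\label{eq:adm}
\int\frac{2(1-\cos\theta x)}{\theta^2}\,\rho(\dd\theta)\lesssim w(x),\qquad x\in\R,
\end{equation}
where the integrand equals $x^2$ at $\theta=0$.
\end{dfn}
For $w=w_2$ condition \eqref{eq:adm} always holds, and this is the only weight which allows an atom at 0. For $w=1$ the condition is equivalent to $\int\theta^{-2}\rho(\dd\theta)<\infty$, as one sees by averaging it over a Gaussian $x$ with growing variance.

\begin{thm}[All additive measures of dispersion]\label{thm:disp}
The dispersion measures in dimension $d$ are exactly the functionals
\begin{equation}\label{eq:disp}
\Phi(X)=\tr(Q\Cov X)-\int\ln|\varphi_X(t)|\,m(\dd t),
\end{equation}
where $Q$ is a symmetric non-negative definite matrix, $m$ is a symmetric positive measure on $\R^d\setminus\{0\}$ with bounded support, and
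\begin{equation}\label{eq:F}
F(x)\coloneqq\langle Qx,x\rangle+\int(1-\cos\langle t,x\rangle)\,m(\dd t)\lesssim w(x).
\end{equation}
The pair $(Q,m)$ is unique. If $w\ne w_2$, then $Q=0$ and the first term of \eqref{eq:disp} is absent. In particular, the one-dimensional dispersion measures are exactly
\begin{equation}\label{eq:disp1}
L(X)=\int l^\theta(X)\,\rho(\dd\theta)
\end{equation}
with a unique admissible $\rho$.
\end{thm}
\begin{proof}
Formula \eqref{eq:disp} is clearly additive and non-negative. On the bounded support of $m$ we have $-\ln|\varphi_X|\lesssim1-|\varphi_X|^2$, with a constant depending on $X$. The integral is therefore $\lesssim\E[F(X-X')]<\infty$, where $X'$ is an independent copy of $X$. Moreover, $F(x)$ is the value of \eqref{eq:disp} at the compound Poisson variable with exponent $1-\cos\langle\cdot,x\rangle$. So $\Phi$ determines $F$, and $F$ determines $(Q,m)$ by the uniqueness of the L\'evy--Khintchine representation \cite[Theorem 8.1]{sato}.

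Conversely, let $\Phi$ be a dispersion measure. Props.~\ref{prp:small}--\ref{prp:pos} with $\Omega=\R^d\setminus\{0\}$ provide $T$ and $m$. It remains to find the contribution of the origin. Let $0\le\chi\le1$ be a test function equal to 1 near 0, and put $\chi_\eps=\chi(\cdot/\eps)$ for $0<\eps\le1$. For regular $f$,
\begin{equation}\label{eq:split}
T(f)=T(f\chi_\eps)+\int(1-\chi_\eps)\re f\,\dd m.
\end{equation}
If $f(t)=\mathcal O(|t|^j)$ at 0, then $\eps^{-j}f(\eps\,\cdot)\chi$ is bounded in $C^r$. From \eqref{eq:decay} and $w(x/\eps)\le\eps^{-2}w_2(x)$ we get $\|f\chi_\eps\|\lesssim\eps^{j-2}$. Letting $\eps\to0$ in \eqref{eq:split} with $f=|t|^2$ shows that $\int|t|^2\dd m<\infty$. The same limit then shows that $T(f)=\int\re f\,\dd m$ whenever $f(t)=\mathcal O(|t|^3)$.

A regular $f$ with $f(0)=0$ is the sum of an imaginary linear form, a real quadratic form and a regular remainder $\mathcal O(|t|^3)$. The linear form occurs only in the general case, where it is the exponent of a constant $x$. Since $\Phi(x)+\Phi(-x)=0$ and $\Phi\ge0$, it is annihilated by $T$. Hence there is a real symmetric matrix $Q$ such that, for all these $f$,
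\begin{equation}\label{eq:TQ}
T(f)=\tr\big(Q\nabla^2f(0)\big)+\int\re f\,\dd m.
\end{equation}
The exponent $f=1-\cos\langle\cdot,x\rangle$ gives $0\le F(x)\le\|T\|w(x)$. The integral in \eqref{eq:F} is $o(|x|^2)$ at infinity by dominated convergence. So $Q$ is non-negative definite, and $Q=0$ unless $w=w_2$.

For $\widehat\sigma\in\A$ with compactly supported $\sigma$, formula \eqref{eq:TQ} reads $T(\widehat\sigma(0)-\widehat\sigma)=\int F\dd\sigma$. Both sides are continuous in the norm of $\A$, so this holds for all $\widehat\sigma\in\A$. Given $X$, choose $\sigma$ with $\psi_X=\widehat\sigma(0)-\widehat\sigma$ on $B_R$. By Fubini's theorem,
\begin{equation}
\Phi(X)=\int F\dd\sigma=\int\langle Qx,x\rangle\,\sigma(\dd x)+\int\re\psi_X\,\dd m.
\end{equation}
If $w=w_2$, then $\int xx^{\mathsf T}\sigma(\dd x)=\nabla^2\psi_X(0)=\Cov X$. This proves \eqref{eq:disp}. For $d=1$ put $\rho(\{0\})=Q$ and $\rho(\dd\theta)=\theta^2m(\dd\theta)$ on $(0,\infty)$.
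\end{proof}

\begin{rem}[Continuity and the bulk]
For $w=1$ the measure $m$ is finite, so every dispersion measure is automatically continuous under weak convergence within $\K$. Let $X$ equal $X_{\rm bulk}$ with probability $p>0$ and $aX_{\rm tail}$ otherwise, where both components are in $\D$ and $X_{\rm tail}$ has a density. By dominated convergence $\Phi(X)\to\Phi(X_{\rm bulk})-m(\R^d\setminus\{0\})\ln p$ as $a\to\infty$. The insensitivity to far tails found for the lcf in \cite[Prop.~1]{slezak} is thus shared by all dispersion measures on $\D$.
\end{rem}

\begin{rem}[Densities]\label{rem:dens}
In \cite{slezak} the domain is introduced through positive-definite densities, though it is also used for degenerate pairs such as $[X,X]$. Requiring a density does not affect Theorem \ref{thm:disp}. Let $\Phi\ge0$ be additive on a subclass of $\K$ which is closed under independent sums and contains $X+G$ for all $X\in\K$, where $G$ is an independent standard Gaussian vector. Then $\widetilde\Phi(X)=\Phi(X+G)-\Phi(G)$ is an additive extension to $\K$. It is non-negative, because $n\widetilde\Phi(X)+\Phi(G)\ge0$ for all $n$.
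\end{rem}

\begin{rem}[Why the full domain matters]\label{rem:dom}
The theorem fails on the classes where the codifference was traditionally used. The additive functional $l^\theta-l^{2\theta}$ is non-negative on symmetric infinitely divisible distributions, since $1-\cos2x\le4(1-\cos x)$. It is also non-negative on Gaussian scale mixtures, by Jensen's inequality. It vanishes for Gaussian variables but not for Laplace ones, so it is not of the form \eqref{eq:disp1}.
\end{rem}

\subsection{Measures of dependence}

A dependence measure needs one more condition to fix what counts as positive dependence. We may say that no variable distributed as $X$ depends on $X$ more than $X$ itself. Or we may say that dependence is positive when $X+Y$ is more spread out than $X-Y$. These two conventions lead to the two kinds of codifference.

\begin{thm}[Uniqueness of the codifference]\label{thm:dep}
Let $C$ be a dependence measure.
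\begin{itemize}
\item[a)] The inequality $C(X,Y)\le C(X,X)$ holds for all $[X,Y]\in\K$ with $X\deq Y$ if and only if
\begin{equation}
C(X,Y)=\int c_+^\theta(X,Y)\,\rho(\dd\theta)
\end{equation}
for an admissible $\rho$.
\item[b)] The inequality $C(X,Y)\ge0$ holds whenever $X+Y\deq X-Y+Z$ for some $Z\in\K$ independent of $[X,Y]$ if and only if
\begin{equation}
C(X,Y)=\int s^\theta(X,Y)\,\rho(\dd\theta)
\end{equation}
for an admissible $\rho$.
\end{itemize}
In both cases $\rho$ is unique. The measure $C$ equals the covariance on Gaussian pairs exactly when $\rho$ has total mass 1.
\end{thm}
\begin{proof}
Let $L$ be given by \eqref{eq:disp1}. The formula in a) gives $C(X,X)-C(X,Y)=L(X-Y)/2\ge0$ for $X\deq Y$, and the formula in b) gives $C(X,Y)=L(Z)/4\ge0$. Both determine $L$, and hence $\rho$, through the values $C(X,X)$. On Gaussian pairs both equal $\rho([0,\infty))\cov(X,Y)$. It remains to prove necessity.

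a) Put $L(X)=C(X,X)$. Comparison with two independent copies of $X$ shows that $L\ge0$, so $L$ is a dispersion measure. Take any $[X,Y]\in\K$ and add to it an independent pair $[Y',X']\in\K$ with $X'\deq X$ and $Y'\deq Y$. The sum has equal marginals, so
\begin{equation}\label{eq:equalise}
C(X,Y)+C(Y',X')\le L(X)+L(Y).
\end{equation}
We may take $X'$ independent of $Y'$, or we may take $[X',Y']\deq[X,Y]$. Therefore both
\begin{equation}
D(X,Y)\coloneqq L(X)+L(Y)-C(X,Y),\qquad H(X,Y)\coloneqq D(X,Y)-C(Y,X)
\end{equation}
are two-dimensional dispersion measures. Let $m_D,m_H$ be their measures in Theorem \ref{thm:disp}. For a standard Gaussian $G$ we have $H(G,G)=0$, which forces $\int(t_1+t_2)^2\dd m_H=0$. Now
\begin{equation}
D(X,Y)+D(Y,X)=H(X,Y)+L(X)+L(Y).
\end{equation}
The measure of the right-hand side is carried by the line $t_1+t_2=0$ and the two axes. By uniqueness and positivity, so is $m_D$.

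Split the integral representing $D$ along these three lines, and write its covariance term, if present, as a combination of $\var X$, $\var Y$ and $\var(X-Y)$. We obtain
\begin{equation}
C(X,Y)=A_1(X)+A_2(Y)-A(X-Y)
\end{equation}
with real additive functionals $A_1,A_2,A$, where $A(-X)=A(X)$. The equalities $C(X,0)=C(0,Y)=0$ give $A_1=A_2=A$, and $Y=X$ gives $L=2A$. Substituting \eqref{eq:disp1} finishes the proof.

b) Call a pair \emph{balanced} if the sum and the difference of its coordinates have the same distribution. Taking $Z=0$ shows that $C\ge0$ on balanced pairs. The sum of any $[X,Y]$ and an independent copy of $[X,-Y]$ is balanced, so $C(X,Y)+C(X,-Y)$ is a dispersion measure. It vanishes on the standard Gaussian vector, where \eqref{eq:disp} equals $\tr Q+\frac12\int|t|^2\dd m$. So it is identically zero. Thus $C(X,-Y)=-C(X,Y)$, and $C$ vanishes on balanced pairs.

Put $L(U)=4C(U/2,U/2)$. Taking $Z=U$ shows that $L$ is a dispersion measure. Given $[X,Y]$, let $U\deq X+Y$ and $V\deq X-Y$ be independent of each other and of $[X,Y]$. The pair $[X,Y]+\frac12[V,V]+\frac12[U,-U]$ is balanced, so $C(X,Y)=(L(U)-L(V))/4$. Again we substitute \eqref{eq:disp1}.
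\end{proof}

\begin{rem}[The third variant]
Applying a) to $-C(X,-Y)$ characterises the averages of $c_-^\theta$. They are the dependence measures with $C(X,Y)\ge C(X,-X)$ whenever $Y\deq-X$.
\end{rem}

\section{Reference levels}

The covariance is bounded from both sides by functions of the marginal distributions. We now ask which dependence measures have such bounds, with no restriction on their form. The answer involves the two-parameter codifference, which in \cite{slezak} serves to compare variables with different units.

\begin{thm}[Measures bounded by the marginals]\label{thm:marg}
Let $w=1$, and let $C$ be a dependence measure.
\begin{itemize}
\item[a)] $C$ is bounded above on every family of pairs with fixed marginal distributions if and only if
\begin{equation}\label{eq:two}
C(X,Y)=\int\ln\left|\frac{\varphi_{X,Y}(t_1,t_2)}{\varphi_X(t_1)\varphi_Y(t_2)}\right|m(\dd t)
\end{equation}
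for a finite symmetric positive measure $m$ on $\Omega=\{t_1t_2\ne0\}$ with bounded support. This measure is unique.
\item[b)] If $C$ is bounded both above and below on every such family, then $C=0$.
\end{itemize}
\end{thm}
\begin{proof}
Formula \eqref{eq:two} has the required bound because $|\varphi_{X,Y}|\le1$. Conversely, assume the bound.

We first show that $C$ is bounded near zero. For $w=1$ the size $\Delta$ is subadditive. Suppose that there are pairs $V_j$ with $\Delta(V_j)\le2^{-j}$ and $C(V_j)>1$. Let $V_j'$ have the marginals of $V_j$ and independent coordinates, so that $\Delta(V_j')\le2\Delta(V_j)$. Take all these pairs independent. By Prop.~\ref{prp:small} a), the vectors $\sum_{j\le n}V_j+\sum_{j>n}V_j'$ belong to $\K$. Their marginals do not depend on $n$, yet $C$ exceeds $n$ on them, a contradiction. So $C\le1$ on $\{\Delta\le\eta\}$ for some $\eta>0$. Next, suppose that there are independent $V_j$ with $\Delta(V_j)\le2^{-j}\eta$ and $C(V_j)<-1$. Then $C(\sum_jV_j)\le-n+C(\sum_{j>n}V_j)\le1-n$ for all $n$, again a contradiction.

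Two pairs have the same marginals exactly when their characteristic functions coincide outside $\Omega$. So Props.~\ref{prp:lin} and \ref{prp:pos} apply to $\Phi=-C$ and provide $T$ and $m$. We must show that the axes contribute nothing. A compound Poisson vector with jumps along one axis has independent coordinates. Hence $T$ annihilates the elements of $\A$ which depend on one coordinate only. For $f=\widehat\sigma\in\A$ this gives $T(f)=T(f^\circ)$, where
\begin{equation}
f^\circ(t)\coloneqq f(t_1,t_2)-f(t_1,0)-f(0,t_2)+f(0,0)=\int(\e^{\I t_1x_1}-1)(\e^{\I t_2x_2}-1)\,\sigma(\dd x).
\end{equation}
Let $\chi=\widehat u$ be a test function on $\R$ with $0\le\chi\le1$ and $\chi=1$ near 0. Put $\beta_\eps(t)=(1-\chi(t_1/\eps))(1-\chi(t_2/\eps))$. Since $w=1$, we have $\|\beta_\eps\|\le(1+\|u\|_{L^1})^2$. Thus $\int\beta_\eps\dd m=T(\beta_\eps)$ is bounded, and $m$ is finite. Moreover,
\begin{equation}
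\|f^\circ(t)\chi(t_j/\eps)\|\le2\int\|u(\cdot-\eps x_j)-u\|_{L^1}\,|\sigma|(\dd x)\xrightarrow{\eps\to0}0,\qquad j=1,2,
\end{equation}
so $\beta_\eps f^\circ\to f^\circ$ in $\A$. If $\sigma$ has compact support, then $f^\circ$ is regular and \eqref{eq:Tm} gives
\begin{equation}
T(f)=\lim_{\eps\to0}\int\beta_\eps\re f^\circ\,\dd m=\int\re f^\circ\,\dd m.
\end{equation}
By density this holds on all of $\A$. Taking $f=\psi_{[X,Y]}$ on $B_R$ proves \eqref{eq:two}.

The values of \eqref{eq:two} on compound Poisson vectors determine $\int\re f^\circ\dd m$ for every $f\in\A$. Since $f^\circ=f$ for test functions supported in $\Omega$, they determine $m$. Finally, under the assumption of b), both $C$ and $-C$ have representing measures. Their sum represents the zero functional, so both vanish.
\end{proof}

The extension used in Remark \ref{rem:dens} shows that Theorem \ref{thm:marg} also holds if only pairs with densities are allowed. With moment assumptions the covariance becomes available, and even a weak form of the Cauchy--Schwarz inequality singles it out.

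\begin{prp}[Cauchy--Schwarz inequality forces the covariance]
Let $w$ be any weight and let $C$ be a dependence measure with $|C(X,Y)|\le C(X,X)$ whenever $X\deq Y$. Then $C$ is a non-negative multiple of the covariance if $w=w_2$, and $C=0$ otherwise.
\end{prp}
\begin{proof}
By Theorem \ref{thm:dep} a), $2C(X,Y)=L(X)+L(Y)-L(X-Y)$. Equalising the marginals as in \eqref{eq:equalise}, with $X'$ independent of $Y'$, gives $C(X,Y)\ge-L(X)-L(Y)$ for all pairs. So $3L(X)+3L(Y)$ is the sum of $L(X-Y)$ and another two-dimensional dispersion measure. The measure representing $3L(X)+3L(Y)$ is carried by the axes, while that of $L(X-Y)$ is carried by the line $t_1+t_2=0$. By uniqueness the latter vanishes. Only the variance term of $L$ remains.
\end{proof}

\begin{ex}[Three Gaussian components]
Proposition 5 c) of \cite{slezak} states that $|s^\theta(X,Y)|\le\max\{s^\theta(X,X),s^\theta(Y,Y)\}$ on $\D$. By Theorem \ref{thm:marg} b), no bound of this kind can hold. For an explicit example take the mixture of three non-degenerate Gaussian vectors with
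\begin{equation}
\varphi_{X,Y}(t)=\tfrac13\,\e^{-|t|^2/2}\left(\e^{-a^2t_1^2/2}+\e^{-a^2t_2^2/2}+\e^{-a^2(t_1+t_2)^2/2}\right).
\end{equation}
Then
\begin{equation}
s^1(X,X)=s^1(Y,Y)\le1+\frac{\ln3}{2},\qquad
s^1(X,Y)=\frac12\ln\frac{\varphi_{X,Y}(1,-1)}{\varphi_{X,Y}(1,1)}\ge\frac{a^2}{4}-\frac{\ln3}{2}.
\end{equation}
The inequality fails for $a\ge3$, by an arbitrarily large amount as $a$ grows. The argument in \cite{slezak} uses that conditional distributions stay in $\D$, which need not be true. The one-sided bounds for $c_\pm^\theta$ given there are correct.
\end{ex}

\section{Codifference for mixtures and rescaled variables}

Theorems \ref{thm:disp} and \ref{thm:dep} leave the measure $\rho$ free. Here we show how two further requirements restrict it. Throughout, $L\ne0$ is a one-dimensional dispersion measure with parameters $(Q,m)$, or equivalently $\rho$.

\subsection{Mixtures}

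The lcf of a mixture can be calculated from the lcfs of its components and their probabilities \cite[Sec.~3.1]{slezak}. The simplest instance of this rule already excludes all proper averages. An analogous fact for averages of cumulant generating functions is noted in \cite{mpst}.

\begin{prp}[Mixtures select one frequency]
For $X\in\K\cap\D$, let $X^*$ be the mixture of $X$ and $0$ with equal probabilities. Then $L(X^*)$ is a function of $L(X)$ if and only if $\rho$ is concentrated at one point.

Consequently, if $C$ from Theorem \ref{thm:dep} equals the covariance on Gaussian pairs and $C(X^*,X^*)$ is a function of $C(X,X)$, then there is a single $\theta\ge0$ such that $C=c_+^\theta$ in case a) and $C=s^\theta$ in case b).
\end{prp}
\begin{proof}
We have $\psi_{X^*}=\psi_X/2-\ln\cosh(\psi_X/2)$ and $\var X^*=\frac12\var X$. This proves sufficiency and gives
\begin{equation}\label{eq:cosh}
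\tfrac12L(X)-L(X^*)=\int\ln\cosh(\psi_X/2)\,\dd m.
\end{equation}
For necessity we may assume $m\ne0$. Put $g_1=t^2$, $g_2=\ln(1+t^2)$ and $g_3=g_1+g_2$. For $\lambda>0$ the functions $\lambda g_j$ are the exponents of a Gaussian variable, a variance gamma variable and their independent sum. On these variables $L$ equals $\lambda L_j$, where $L_j=2Q+\int g_j\dd m>0$ for $j=1,2$, and $L_3=L_1+L_2$.

Take $\lambda=y/L_j$. Then $L(X)=y$, so \eqref{eq:cosh} does not depend on $j$. Dividing by $y^2$ and letting $y\to0$ gives $\|g_j\|_{L^2(m)}=cL_j$ with a common $c>0$. This is equality in the triangle inequality for $g_1+g_2$, so $g_2/g_1$ is constant $m$-almost everywhere. The ratio is strictly decreasing in $|t|$. Hence $m$ is carried by two points $\pm\theta$; let $M$ be its total mass. Now $\sqrt M\,g_j(\theta)=c(2Q+Mg_j(\theta))$ for $j=1,2$. Since $g_1(\theta)\ne g_2(\theta)$, we get $Q=0$.

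The last statement follows because $C(X,X)$ equals $L(X)$ in case a) and $L(2X)/4$ in case b).
\end{proof}

\subsection{Changes of scale}

Stretching a variable can decrease its lcf, unless the characteristic function is unimodal. For this reason unimodality is needed in \cite[Prop.~4 h)]{slezak} to give $s^\theta(X,\lambda X)$ the sign of $\lambda$. The classification shows exactly when this defect can be avoided.

\begin{prp}[Dispersion which grows with scale]
The inequality $L(aX)\ge L(X)$ holds for all $X\in\K$ and $a\ge1$ if and only if $m(\dd t)=g(|t|)\dd t/|t|$ with $g$ non-increasing. No such $L\ne0$ exists for $w=1$. For every other weight an example is
\begin{equation}\label{eq:lbar}
\bar l^{\,\theta}(X)\coloneqq-\frac{4}{\theta^2}\int_0^\theta\ln|\varphi_X(t)|\,\frac{\dd t}{t}=\frac{2}{\theta^2}\int_0^\theta l^t(X)\,t\,\dd t.
\end{equation}
\end{prp}
\begin{proof}
The functional $L(aX)$ has parameters $(a^2Q,m_a)$, where $m_a$ is the image of $m$ under $t\mapsto at$. If $L(aX)-L(X)$ is non-negative, then it is a dispersion measure, so $m_a\ge m$ by uniqueness. Conversely, $m_a\ge m$ clearly implies $L(aX)\ge L(X)$.

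In the coordinate $\ln t$ on $(0,\infty)$, the inequalities $m_a\ge m$ say that shifts to the right increase the measure. Equivalently, its distributional derivative is non-positive, that is, it has a non-increasing density. This is the stated form of $m$. A non-zero measure of this form is infinite, which is excluded for $w=1$. Finally, \eqref{eq:lbar} is admissible for the other weights because $\int_0^\theta(1-\cos tx)\dd t/t\lesssim w_{\log}(x)$.
\end{proof}

The measure $\bar l^{\,\theta}$ needs only a logarithmic moment and equals the variance for Gaussian variables. For non-constant $X$ we have $|\varphi_X|<1$ almost everywhere, so $\bar l^{\,\theta}(aX)$ increases strictly with $|a|$. The symmetric codifference built from $\bar l^{\,\theta}$ therefore gives $[X,\lambda X]$ the sign of $\lambda$, with no unimodality assumption.

\section{Conclusions}

On the domain proposed in \cite{slezak}, the elementary properties of the lcf and the codifference determine them up to averaging over the frequency, and a rule for mixtures removes the averaging. The same holds for skewed variables with zero-free characteristic functions. With finite variances the covariance is the member of this family at $\theta=0$. So anyone who wants a covariance-like additive measure on the whole domain has to use codifferences, and their weak response to far tails and lack of a two-sided bound cannot be designed away without moment assumptions. The classification uses the full domain. Smaller classes, such as Gaussian scale mixtures, carry further additive measures (Remark \ref{rem:dom}), which we have not classified.

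\appendix

\section{Exponents on bounded sets}\label{app:wl}

We use one classical fact about weighted convolution algebras \cite{grs,reiter}. If $w\ge1$ is continuous, submultiplicative and grows at most polynomially, then the characters of the complex Banach algebra $L^1(\R^d,w)$ are the maps $u\mapsto\widehat u(t)$, $t\in\R^d$. Consequently
\begin{equation}\label{eq:radius}
\lim_{n\to\infty}\|u^{*n}\|_{L^1(w)}^{1/n}=\sup|\widehat u|.
\end{equation}
The following is the standard local Wiener--L\'evy argument. Its use for representing an exponent by a signed jump measure is familiar from the theory of quasi-infinitely divisible distributions \cite{lps}.

\begin{prp}
For every $X\in\K$ and $R>0$, the exponent $\psi_X$ agrees on $B_R$ with an element of $\A$.
\end{prp}
\begin{proof}
Let $\mathcal F$ be the algebra of Fourier transforms of $L^1(\R^d,w)$. It contains $C_c^\infty$ and is closed under multiplication by $\varphi_X$. Given $t_0\in B_R$, choose a smooth $0\le\chi\le1$ equal to 1 near $t_0$, with support so small that $h=\chi\cdot(1-\varphi_X/\varphi_X(t_0))\in\mathcal F$ satisfies $\sup|h|<1$. By \eqref{eq:radius}, the series $\sum_{n\ge1}h^n/n$ converges in $\mathcal F$. Near $t_0$ its sum is $\psi_X-\psi_X(t_0)$.

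A finite smooth partition of unity now gives $u\in L^1(\R^d,w)$ with $\widehat u=\psi_X$ on $B_R$. Since $\psi_X(-t)=\overline{\psi_X(t)}$, we may replace $u$ by its real part. In the symmetric case $\psi_X$ is even, and we may also take the even part of $u$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{taqqu} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{rosinski} J. Rosi\'nski and T. \.Zak, ``The equivalence of ergodicity and weak mixing for infinitely divisible processes,'' \emph{J. Theor. Probab.}, vol. 10, pp. 73--86, 1997.
\bibitem{wylomanska} A. Wy{\l}oma\'nska, A. Chechkin, J. Gajda, and I. M. Sokolov, ``Codifference as a practical tool to measure interdependence,'' \emph{Physica A}, vol. 421, p. 412, 2015.
\bibitem{smm} J. \'Sl\k{e}zak, R. Metzler, and M. Magdziarz, ``Codifference can detect ergodicity breaking and non-Gaussianity,'' \emph{New J. Phys.}, vol. 21, 053008, 2019.
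\bibitem{slezak} J. \'Sl\k{e}zak, ``Codifference as a measure of dispersion and dependence for mixture models,'' arXiv:2512.13928, version of December 2025.
\bibitem{lukacs} E. Lukacs, \emph{Characteristic Functions}, 2nd ed. Griffin, 1970.
\bibitem{ruzsa} I. Z. Ruzsa and G. J. Sz\'ekely, \emph{Algebraic Probability Theory}. Wiley, 1988.
\bibitem{mattner99} L. Mattner, ``What are cumulants?,'' \emph{Doc. Math.}, vol. 4, pp. 601--622, 1999.
\bibitem{mattner04} L. Mattner, ``Cumulants are universal homomorphisms into Hausdorff groups,'' \emph{Probab. Theory Relat. Fields}, vol. 130, pp. 151--166, 2004.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``Monotone additive statistics,'' \emph{Econometrica}, vol. 92, pp. 995--1031, 2024.
\bibitem{fmt} T. Fritz, X. Mu, and O. Tamuz, ``Monotone additive statistics on heavy-tailed convolution semigroups,'' arXiv:1912.01733, version of 2026.
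\bibitem{whitmeyer} M. Whitmeyer, ``Two moments for risk-monotone additive statistics,'' arXiv:2608.10883, 2026.
\bibitem{virta} J. Virta, ``On characterizations of the covariance matrix,'' arXiv:1810.01147, revised version.
\bibitem{sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{grs} I. Gelfand, D. Raikov, and G. Shilov, \emph{Commutative Normed Rings}. Chelsea, 1964.
\bibitem{reiter} H. Reiter and J. D. Stegeman, \emph{Classical Harmonic Analysis and Locally Compact Groups}, 2nd ed. Oxford University Press, 2000.
\bibitem{lps} A. Lindner, L. Pan, and K. Sato, ``On quasi-infinitely divisible distributions,'' \emph{Trans. Amer. Math. Soc.}, vol. 370, pp. 8483--8520, 2018.
\end{thebibliography}

\end{document}
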